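\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Maximal Domain of Additive Utilities for Finding\\ Discrete CEEI-FRAC Assignments in Pseudo-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz showed that the existence of a discrete CEEI-FRAC assignment, an equal-income market equilibrium that splits no object, is strongly NP-complete to decide in general and easy for zero--one utilities. We determine how far the positive result extends when we restrict the multiset of utilities that each agent may report. We describe an explicit class of \emph{tame} multisets. For these the problem can be solved in pseudo-polynomial time, and in polynomial time if each agent uses a bounded number of distinct values. Every other multiset makes the problem strongly NP-complete, once we also admit agents whose utilities are zero or one except for one non-integer entry. Unless P${}={}$NP, the tame class is therefore the largest pseudo-polynomially solvable domain that admits such agents. With arbitrary budgets, the same holds without the exceptional entry.
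\end{abstract}

\maketitle

\section{Introduction}

In a competitive equilibrium with equal incomes (CEEI), all agents have the same budget, each buys a best affordable bundle, and the market clears. For indivisible objects, the notion depends on which bundles an agent may consider. If she considers only discrete bundles, one obtains the notion studied in~\cite{BL,BHM}. Aziz~\cite{Aziz} drew attention to the stronger notion CEEI-FRAC, under which her bundle must be optimal among fractional bundles too. A discrete CEEI-FRAC assignment is envy-free and Pareto optimal, and it gives every agent what she would get if the objects were divisible. For arbitrary budgets, Barman and Krishnamurthy~\cite{BK} call a market with such an equilibrium \emph{pure}.

Aziz proved that deciding whether a discrete CEEI-FRAC assignment exists is strongly NP-complete. He also observed that the problem is easy whenever Nash welfare can be maximized efficiently over discrete assignments, as it can for zero--one utilities~\cite{DS}. Later work has taken this route further. Akrami et al.~\cite{Akrami} maximize Nash welfare in polynomial time for utilities in $\{1,c\}$, $c>1$, when $2c$ is an integer, and prove NP-hardness for every other rational $c>1$. Fitzsimmons, Viswanathan and Zick~\cite{FVZ} prove that Nash welfare maximization is hard for every set of three nonnegative values.

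These classifications concern Nash welfare, and they restrict which values occur but not how often. We classify the equilibrium problem itself, and we take multiplicities into account. The \emph{scale} of an agent consists of her least utility together with the multiset of her larger utilities. Scales can express, for example, that an agent approves three objects, or that she hands out a prescribed list of scores. We define \emph{tame} scales by four arithmetic conditions and prove the following.
\begin{itemize}
\item Fix any scale that is not tame. The problem is strongly NP-complete even if each agent either has exactly this scale or has zero--one utilities apart from at most one non-integer entry (Theorem~\ref{th:hard}).
\item If every agent has a tame scale, possibly a different one for each agent, the problem reduces to one subset-sum computation per agent and one matching computation (Theorem~\ref{th:easy}).
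\end{itemize}
Table~\ref{tab} illustrates the boundary. The non-integer entry in the lower bound can be dropped when budgets are arbitrary, but not when they are equal (Theorem~\ref{th:needed}). Moreover, Nash welfare maximization is NP-hard for two fixed tame scales (Theorem~\ref{th:nash}), so the route through Nash welfare cannot reach the boundary unless P${}={}$NP.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
Tame & Not tame\\
\midrule
$(0;\,1,\dots,1,\frac32)$ & $(0;\,1,1,2)$\\
$(0;\,1,2,4,\dots,2^k)$ & $(0;\,1,2,3)$\\
$(1;\,2,3,\dots,3)$ & $(1;\,2,2,3)$\\
$(1;\,\frac32,\frac52,\frac72,\dots,\frac72)$ & $(1;\,\frac32,\frac32,\frac32,\frac52)$\\
$(1;\,\frac43,\frac43,2,\dots,2)$ & $(1;\,\frac43,\frac53,2)$\\
\bottomrule
\end{tabular}
\caption{An agent with scale $(b;w_1,\dots,w_k)$ values some $k$ objects at $w_1,\dots,w_k$ and all others at $b$.}
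\label{tab}
\end{table}

Several ideas come from earlier work. Our reduction has one agent per triple of a three-dimensional matching instance, following Lenstra, Shmoys and Tardos~\cite{LST}. Matchings with parity constraints were used for half-integer utilities in~\cite{Akrami}. A boundary between matching-like and hard local constraints is familiar from general factors~\cite{Corn} and from Feder's work on delta-matroid constraints~\cite{Feder}. Our obstructions are polytope edges of the kind that matroids and delta-matroids exclude~\cite{GS}. The form of the main statement is modeled on the maximal domain theorem of Gul and Stacchetti~\cite{GulS}, which concerns existence of equilibrium.

\section{Preliminaries}

There are $n$ agents and $m$ objects. Agent $i$ has a rational utility $u_{io}\ge 0$ for object $o$, and utilities are additive. Every agent values some object positively, and every object is valued positively by some agent. A \emph{fractional assignment} divides each object completely among the agents. It is \emph{discrete} if no object is split. Its \emph{Nash welfare} is the product of the agents' utilities.

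Let agent $i$ have a rational budget $e_i>0$. Given positive prices $p$, an object is \emph{tight} for $i$ if it maximizes $u_{io}/p_o$. An assignment is an \emph{equilibrium} if, at some prices, each agent $i$ spends exactly $e_i$ and buys only tight objects. It is \emph{CEEI-FRAC} if it is an equilibrium for equal budgets. The common value of the budgets is immaterial.

\begin{fact}[\cite{Vaz,Orlin}]\label{f:eq}
An equilibrium exists. All equilibria have the same prices $p$ and give each agent $i$ the same utility $T_i$. These numbers are rational and can be computed in polynomial time.
\end{fact}

Call a set of objects \emph{acceptable} for $i$ if all its members are tight at the equilibrium prices and its utility is $T_i$. Such a set costs exactly $e_i$. A discrete assignment is an equilibrium if and only if all its bundles are acceptable, so the existence problem is in NP.

\begin{fact}\label{f:top}
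Suppose that some fractional assignment gives each agent $i$ utility $e_i$ and gives each object only to agents who value it most. Then the equilibria are exactly the assignments with these two properties.
\end{fact}

Indeed, that assignment is an equilibrium at the prices $p_o=\max_i u_{io}$, and Fact~\ref{f:eq} applies.

The \emph{scale} of an agent is $(b;w_1,\dots,w_k)$, where $b$ is her least utility for an object and $w_1,\dots,w_k$ are her utilities greater than $b$, with multiplicity. The corresponding $k$ objects are her \emph{listed} objects. We identify scales that differ by reordering or by a positive factor, so we may take $b\in\{0,1\}$. A scale is \emph{almost binary} if it is $(0;1,\dots,1)$, or $(0;1,\dots,1,c)$ with $c\notin\Z$. A \emph{domain} $\U$ is a set of scales. The problem CEEI-FRAC$(\U)$ asks whether a discrete CEEI-FRAC assignment exists, given an instance in which all scales belong to $\U$. The problem \textsc{Pure}$(\U)$ asks whether a discrete equilibrium exists when the budgets are also part of the input.

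Fix a scale. For $S\subseteq[k]=\{1,\dots,k\}$, write $w(S)=\sum_{j\in S}w_j$, and likewise for other vectors. Sets $S$ and $S'$ are \emph{congruent} if $w(S)-w(S')\in b\Z$. They are \emph{alike} if they carry the same multiset of values. The sets that can be topped up to utility $t$ with unlisted objects, if enough are available, form the family
\[
\G(t)=\{S\subseteq[k] : t-w(S)\in\{0,b,2b,\dots\}\}.
\]

Put $j$ and $j'$ in the same \emph{class} if $w_j-w_{j'}$ or $w_j+w_{j'}$ lies in $b\Z$. The \emph{order} of a class is the least $q\ge1$ such that $qw_j\in b\Z$ for its members $j$. For $b=1$, this is their common denominator. For $b=0$, a class is a group of equal values and we set $q=\infty$, whose only multiple is taken to be $0$. A class is \emph{plain} if it has fewer than $q$ members and they all have the same value.

Choose a member $j_0$ of each class. The \emph{signed value} of a member $j$ is $v_j=w_j$ if $w_j-w_{j_0}\in b\Z$, and $v_j=-w_j$ otherwise. Signed values in one class differ by elements of $b\Z$. They are all positive if $q\le2$ or the class is plain. Another choice of $j_0$ at most reverses all signs in the class.

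A scale is \emph{tame} if it satisfies the following conditions.
\begin{enumerate}
\item[(T1)] Congruent sets have congruent intersections with every class.
\item[(T2)] A class of order $q\ge3$ has fewer than $q$ members.
\item[(T3)] At most one class is not plain.
\item[(T4)] In a class of order $q\le2$, at most $q$ members have less than the largest value. In a class of order $q\ge3$, at most one member has a signed value strictly between the smallest and the largest.
\end{enumerate}
For $b=0$, only (T1) matters, and it says that sets of equal utility are alike. In particular, almost binary scales are tame.

Finally, let $\widehat S$ be the symmetric difference of $S$ and $\{j:v_j<0\}$. For a class $C$ of order $q$, there is a constant $\kappa_C$ such that
\begin{equation}\label{eq:twist}
w(S\cap C)=v(\widehat S\cap C)+\kappa_C\qquad\text{for all }S.
\end{equation}
Consequently,
\begin{equation}\label{eq:cong}
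S\cap C,\ S'\cap C\text{ are congruent}\iff |\widehat S\cap C|-|\widehat{S'}\cap C|\text{ is a multiple of }q.
\end{equation}

\section{Scales that are not tame}

We first show that every such scale contains a choice between two bundles that differ in at least three objects and can be isolated from all other bundles. Let $X,Y\subseteq[k]$ be disjoint and congruent, and set
\[
E=X\cup Y,\qquad t=\max\{w(X),w(Y)\},\qquad F=\{Z\in\G(t):Z\subseteq E\}.
\]
Then $X,Y\in F$. The pair $(X,Y)$ is an \emph{obstruction} if $|E|\ge3$ and there is a vector $\lambda\in\mathbb Q^E$ such that the maximizers of $\lambda(Z)$ over $Z\in F$ are exactly $X$ and $Y$.

\begin{lemma}\label{l:obs}
Every scale that is not tame has an obstruction.
\end{lemma}

\begin{proof}
We assume that there is no obstruction and derive (T1)--(T4).

A \emph{relation} is a pair $(X,Y)$ of disjoint congruent sets, not both empty. Its size is $|X|+|Y|$. It is \emph{minimal} if there is no other relation $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$. Removing a relation from a larger one leaves a relation, so every relation splits into minimal ones.

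Let $(X,Y)$ be minimal, and let $Z\subseteq X\cup Y$ be congruent to $X$. Then $X\setminus Z$ and $Z\cap Y$ are congruent, so $Z\in\{X,Y\}$. Hence a minimal relation of size at least three would be an obstruction with $\lambda=0$. All minimal relations therefore have size at most two.

\emph{(T1).} A relation of size at most two that is minimal lies within one class. Given distinct congruent sets $S$ and $S'$, split $(S\setminus S',S'\setminus S)$ into minimal relations and group them by class.

\emph{(T2).} If a class of finite order $q\ge3$ had $q$ or more members, any $q$ of them, divided according to sign, would form a minimal relation of size $q$.

\emph{(T3).} A class that is not plain contains a minimal relation $(P,Q)$ with $w(P)>w(Q)$. For $q=1$, take $(\{j\},\emptyset)$. For $q=2$, take $(\{j,j'\},\emptyset)$. For $q\ge3$, condition (T2) gives members with $w_j>w_{j'}$, and one of $(\{j\},\{j'\})$ and $(\{j,j'\},\emptyset)$ works.

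Suppose that two classes give such relations $(P,Q)$ and $(P',Q')$. Let $X=P\cup Q'$ and $Y=Q\cup P'$. At most one class has order one, so $|E|\ge3$. By (T1) and minimality, the subsets of $E$ congruent to $X$ are $X$, $Y$, $Q\cup Q'$ and $P\cup P'$. The last has value greater than $t$, so it is not in $F$. Let $\lambda$ be $1$ on one member of $P$ and one member of $P'$, and $0$ elsewhere. This makes $(X,Y)$ an obstruction.

\emph{(T4) for $q\le2$.} Suppose that $X$ consists of $q+1$ members of the class with less than the largest value. Let $Y=\{j\}$, where $j$ has the largest value. The two sets are congruent by~\eqref{eq:cong}. Any other congruent set $Z\subseteq E$ that contains $j$ contains at least $q$ members of $X$. It then has greater value than both $X$ and $Y$, and is not in $F$. Taking $\lambda=1$ on $X$ and $\lambda_j=q+1$ gives an obstruction.

\emph{(T4) for $q\ge3$.} If the condition fails, the class has four members, say $E=\{1,2,3,4\}$, with $v_1<v_2\le v_3<v_4$. Represent each $Z\subseteq E$ by $\widehat Z\cap E$. Let $X$ and $Y$ be represented by $\{1,4\}$ and $\{2,3\}$. They partition $E$. By~\eqref{eq:cong} and (T2), the subsets of $E$ congruent to $X$ are those represented by two-element sets. By~\eqref{eq:twist}, the sets represented by $\{2,4\}$ and $\{3,4\}$ have value greater than $t$. Among $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{2,3\}$, the weights $(0,1,1,2)$ are maximized exactly by the last two. Reversing the sign of the weight wherever $v_j<0$ gives a vector $\lambda$ that makes $(X,Y)$ an obstruction.
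\end{proof}

Our reductions start from the following problem.

\begin{center}
\fbox{\begin{minipage}{0.94\columnwidth}
\textsc{3-Dimensional Matching}\\[4pt]
\begin{tabular}{lp{0.78\linewidth}}
Input: & Disjoint sets $A_1,A_2,A_3$ of size $\nu\ge2$ and a list $M$ of triples from $A_1\times A_2\times A_3$.\\
Question: & Is there a perfect matching, that is, a selection of triples that contains every element exactly once?
\end{tabular}
\end{minipage}}
\end{center}

It is NP-complete even if no element lies in more than three triples~\cite{GJ}. Starting from such an instance, we arrange two properties.

First, there is a \emph{fractional} perfect matching: numbers $y_\tau\ge0$ with $\sum_{\tau\ni a}y_\tau=1$ for every element $a$. This can be tested by linear programming. If the test fails, replace the instance by the no-instance with $\nu=2$ and triples $000,011,101,110$, for which $y_\tau=\frac12$ works.

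Second, every element of $A_3$ lies in exactly three triples, so $|M|=3\nu$. This is achieved by repeating triples.

\begin{theorem}\label{th:hard}
Let $\sigma$ be a scale that is not tame. There is a finite set $\mathcal B$ of almost binary scales such that \textup{CEEI-FRAC}$(\{\sigma\}\cup\mathcal B)$ is strongly NP-complete. The problem \textup{\textsc{Pure}}$(\{\sigma,(0;1,1,1)\})$ is also strongly NP-complete.
\end{theorem}

\begin{proof}
Let $\sigma=(b;w_1,\dots,w_k)$ with $b\in\{0,1\}$. Take an obstruction $(X,Y)$, with $E,t,F,\lambda$ as above. By symmetry, assume $|X|\ge2$. Define $d:E\to\{1,2,3\}$ by sending two members of $X$ to $1$ and $2$, and all other members of $E$ to $3$. This map is onto. Set
\[
T=t+w([k]\setminus E),\qquad \ell_X=t-w(X),\qquad \ell_Y=t-w(Y).
\]
The numbers $\ell_X$ and $\ell_Y$ are nonnegative integers, and both are zero if $b=0$.

\emph{Construction.} There is an agent for each triple $\tau\in M$, and there are the following objects:
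\begin{itemize}
\item for $j\in X$ and $a\in A_{d(j)}$, an object $o_{j,a}$ worth $w_j$ to each triple containing $a$;
\item for $j\in[k]\setminus X$ and $\tau\in M$, an object $o_{j,\tau}$ worth $w_j$ to $\tau$;
\item $\nu\ell_X+2\nu\ell_Y$ \emph{fillers}.
\end{itemize}
For each $j\in Y$ and $a\in A_3$, there is also a \emph{helper} $h_{j,a}$. She values the three objects $o_{j,\tau}$ with $\tau\ni a$ at $w_j$ each. We add \emph{personal} objects that are worth $T-w_j$ to her in total. If $T$ is a multiple of $w_j$, these are $T/w_j-1$ objects worth $w_j$ each. Otherwise there is a single one. All remaining utilities are $b$ for triples and $0$ for helpers.

Each triple has exactly one listed object for each $j\in[k]$, and her scale is $\sigma$. Each helper has an almost binary scale that depends only on $\sigma$ and $j$. All utilities are constants determined by $\sigma$. Since
\[
T-w_j=w(Y\setminus\{j\})+\ell_Y+w([k]\setminus E)
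\]
is zero or at least $b$, nobody values a personal object more than its helper does.

\emph{The equilibrium utilities.} Let $y$ be a fractional perfect matching. Give triple $\tau$ the share $y_\tau$ of each of her listed objects indexed by $X$, the share $1-y_\tau$ of each indexed by $Y$, and the whole of her other listed objects. Give her also $y_\tau\ell_X+(1-y_\tau)\ell_Y$ units of filler. Give helper $h_{j,a}$ her personal objects and the share $y_\tau$ of $o_{j,\tau}$ for each $\tau\ni a$.

As $\sum_\tau y_\tau=\nu$ and $|M|=3\nu$, this assigns everything. Each agent gets utility $T$, and each object goes only to agents who value it most. By Fact~\ref{f:top}, these two properties characterize the CEEI-FRAC assignments. If $M$ has a perfect matching, we can take $y$ integral and obtain a discrete one.

\emph{Recovering a matching.} Conversely, consider a discrete CEEI-FRAC assignment. Helper $h_{j,a}$ receives all her personal objects. If $T$ is a multiple of $w_j$, this is because she alone values them most. Otherwise she cannot have utility exactly $T$ without her personal object. She therefore receives exactly one of the objects $o_{j,\tau}$, and the other two go to their triples.

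Triple $\tau$ receives all her listed objects indexed outside $E$. Let $Z_\tau\subseteq E$ index the other listed objects she receives. The rest of her bundle consists of fillers, because every remaining object is personal or is worth more than $b$ to someone. Her utility is $T$, so $Z_\tau\in F$.

Each $j\in X$ belongs to exactly $\nu$ of the sets $Z_\tau$, and each $j\in Y$ to exactly $2\nu$. Hence
\[
\sum_{\tau\in M}\lambda(Z_\tau)=\nu\lambda(X)+2\nu\lambda(Y)=|M|\cdot\max_{Z\in F}\lambda(Z).
\]
It follows that every $Z_\tau$ is $X$ or $Y$.

Let $M'=\{\tau:Z_\tau=X\}$. Take any element $a$, and choose $j\in E$ with $a\in A_{d(j)}$. If $j\in X$, exactly one triple containing $a$ receives $o_{j,a}$. If $j\in Y$, exactly one triple $\tau$ containing $a$ does not receive $o_{j,\tau}$. In both cases, $a$ lies in exactly one member of $M'$. Thus $M'$ is a perfect matching.

For \textsc{Pure}, omit the personal objects. Give each triple budget $T$ and helper $h_{j,a}$ budget $w_j$. All helpers now have scale $(0;1,1,1)$. Fact~\ref{f:top} again applies and gives each helper exactly one object, and the rest of the proof is unchanged.
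\end{proof}

\section{Tame scales}

For a tame scale, the family $\G(t)$ is determined by a single one of its members. For subsets $A,B$ of a class, write $A\preceq B$ if there is an injection $f:A\to B$ with $v_j\le v_{f(j)}$ for all $j\in A$.

\begin{lemma}\label{l:struct}
Consider a tame scale with $\G(t)\neq\emptyset$, and let $R\in\G(t)$ maximize $w(R)$. Then $S\in\G(t)$ if and only if, for every class $C$ with order $q$,
\begin{equation}\label{eq:dom}
\widehat S\cap C\preceq\widehat R\cap C\quad\text{and}\quad|\widehat R\cap C|-|\widehat S\cap C|\text{ is a multiple of }q.
\end{equation}
Moreover, $w(S)=w(R)$ if and only if $S$ and $R$ are alike.
\end{lemma}

\begin{proof}
Let $A,B$ be subsets of a class whose sizes differ by a multiple of $q$. We claim that $A\preceq B$ or $B\preceq A$.

Suppose that $q\le2$, and let $\gamma$ be the largest value in the class. If $|A|<|B|$, then by (T4) the set $B$ has at least $|B|-q\ge|A|$ members of value $\gamma$, so $A\preceq B$. The case $|A|=|B|\le1$ is clear. If $|A|=|B|\ge2$, delete $|A|-2$ members of value $\gamma$ from each set. Let $\alpha\le\beta$ be the two smallest values in the class, counted with multiplicity. Each remainder carries one of the multisets $\{\alpha,\beta\}$, $\{\alpha,\gamma\}$, $\{\beta,\gamma\}$, $\{\gamma,\gamma\}$, and these form a chain.

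Suppose that $q\ge3$. Then $|A|=|B|$ by (T2). By (T4), the class has at most one intermediate member. If $A$ has fewer members of largest signed value than $B$, then those members of $B$ can receive all members of $A$ above the smallest signed value. Thus $A\preceq B$. If both sets have equally many, then either their signed values coincide or one of them has the intermediate member in place of a smallest one. This proves the claim.

For such $A$ and $B$, the relation $A\preceq B$ implies $v(A)\le v(B)$, with equality only if they carry the same multiset of signed values. This holds because signed values are positive when $q\le2$, and the injection is a bijection when $q\ge3$.

If~\eqref{eq:dom} holds for all classes, then~\eqref{eq:twist} and~\eqref{eq:cong} show that $S$ is congruent to $R$ and $w(S)\le w(R)$. So $S\in\G(t)$.

Conversely, let $S\in\G(t)$. It is congruent to $R$, so (T1) and~\eqref{eq:cong} give the size condition in every class. In a plain class, $S$ and $R$ then have equally many members, all of one value, and~\eqref{eq:dom} holds. By (T3), at most one class $C$ remains. Since $w(S)\le w(R)$, we have $v(\widehat S\cap C)\le v(\widehat R\cap C)$. These two sets are comparable, so $\widehat S\cap C\preceq\widehat R\cap C$.

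If $w(S)=w(R)$, then $S\in\G(t)$ and the last inequality is an equality. So $\widehat S$ and $\widehat R$ carry the same signed values, which means that $S$ and $R$ are alike. The converse is immediate.
\end{proof}

\begin{theorem}\label{th:easy}
Suppose that every agent has a tame scale. For arbitrary budgets, one can find a discrete equilibrium, or determine that none exists, in pseudo-polynomial time. The time is polynomial if the number of distinct utility values of each agent is bounded by a constant.
\end{theorem}

\begin{proof}
Compute $p$ and the utilities $T_i$ by Fact~\ref{f:eq}. Let $\pi$ be the least price and $L$ the set of objects of price $\pi$. We use a subscript $i$ for quantities belonging to the scale of agent $i$, and measure $T_i$ in the units of that scale. We identify her listed objects with their indices.

Call $i$ \emph{flexible} if some unlisted object $o$ is tight for her, and \emph{rigid} otherwise. In the flexible case, $b_i>0$ and every object $o'$ satisfies
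\[
\frac{b_i}{p_o}\ \ge\ \frac{u_{io'}}{p_{o'}}\ \ge\ \frac{b_i}{p_{o'}}.
\]
Thus $p_o=\pi$, and equality holds throughout for $o'\in L$. The tight unlisted objects of every flexible agent are therefore exactly the objects in $L$.

Call a set $S$ of tight listed objects \emph{admissible} for $i$ if $S\in\G_i(T_i)$ when she is flexible, and if $w_i(S)=T_i$ when she is rigid.

\emph{Step 1: removing the unlisted objects.} We claim that a discrete equilibrium exists if and only if there are disjoint admissible sets $S_1,\dots,S_n$ that cover all objects outside $L$.

The listed parts of the bundles in a discrete equilibrium are such sets. Conversely, given such sets, let $\ell_i=(T_i-w_i(S_i))/b_i$ for flexible $i$ and $\ell_i=0$ for rigid $i$. These are nonnegative integers with $p(S_i)+\pi\ell_i=e_i$. The sum of all prices equals the sum of all budgets, and every uncovered object costs $\pi$. So exactly $\sum_i\ell_i$ objects are uncovered. Giving any $\ell_i$ of them to each agent $i$ makes all bundles acceptable.

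\emph{Step 2: one subset-sum computation per agent.} List the distinct numbers $w_i(S)$, each with a witness $S$, by adding one index at a time. For integer input utilities, there are at most $1+\sum_o u_{io}$ such numbers. If the agent uses $D$ distinct values, there are at most $(m+1)^D$.

From this list, find a set $R_i\in\G_i(T_i)$ of largest value. Its members need not be tight. Reject if $\G_i(T_i)$ is empty, or if $i$ is rigid and $w_i(R_i)\ne T_i$. In either case, $i$ has no admissible set.

\emph{Step 3: a matching problem.} Build a graph with one vertex for each object and the following vertices for each agent.

For a rigid agent $i$, add a \emph{slot} for each $r\in R_i$. Join it to all her tight objects that have the same value as $r$.

For a flexible agent $i$, first define \emph{ports}. If $v_j>0$ and $j$ is tight, the port of $j$ is the vertex of that object. If $v_j>0$ and $j$ is not tight, $j$ has no port. If $v_j<0$, the port of $j$ is a new vertex, which is joined to the object exactly when the object is tight. Next, add a slot for each $r\in\widehat{R_i}$. Join it to the ports of all $j$ in the class of $r$ with $v_j\le v_r$. If she has a class of order two, join its slots pairwise.

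The objects in $L$ are \emph{optional}, and so are the slots of flexible agents in classes of order one. All other vertices are \emph{required}. We show that sets as in Step~1 exist if and only if some matching covers all required vertices.

Given such a matching, let $S_i$ consist of the objects matched to vertices added for $i$. These are disjoint sets of tight listed objects, and they cover everything outside $L$. If $i$ is rigid, $S_i$ and $R_i$ are alike, so $S_i$ is admissible.

Suppose that $i$ is flexible. A port with $v_j<0$ is required, so it is matched to a slot exactly when $j\notin S_i$. The ports matched to her slots are therefore those of $\widehat{S_i}$. This gives the injections in~\eqref{eq:dom}. In a class of order two, the remaining slots are matched to each other, so their number is even. In a class of higher order, no slot remains. By Lemma~\ref{l:struct}, $S_i$ is admissible.

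Conversely, take sets as in Step~1. For rigid $i$, Lemma~\ref{l:struct} shows that $S_i$ and $R_i$ are alike, so we can match $S_i$ onto her slots. For flexible $i$, match each $j\in S_i$ with $v_j<0$ to its port. Match the ports of $\widehat{S_i}$ to slots by the injections in~\eqref{eq:dom}. The slots left over are optional if $q=1$, can be paired if $q=2$, and do not occur if $q\ge3$, by (T2). Agent $i$ uses exactly the object vertices in $S_i$. Hence these edges form a matching that covers all required vertices.

The graph has $O(nm)$ vertices. Weight each edge by its number of required endpoints. A maximum-weight matching covers all required vertices if any matching does, and it can be found in polynomial time~\cite{Edmonds}.
\end{proof}

Only Step~2 may take more than polynomial time. We do not know whether this can be avoided when utilities are written in binary and take unboundedly many values. Theorems~\ref{th:hard} and~\ref{th:easy} give the classification.

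\begin{corollary}\label{c:main}
Let $\U$ be a domain that contains the almost binary scales. If all its scales are tame, then \textup{CEEI-FRAC}$(\U)$ can be solved in pseudo-polynomial time, and in polynomial time if the scales have a bounded number of distinct values. Otherwise it is strongly NP-complete. The same dichotomy holds for \textup{\textsc{Pure}}$(\U)$ for every domain $\U$ that contains $(0;1,1,1)$.
\end{corollary}

Next, we show that with equal incomes the almost binary scales cannot be replaced by zero--one utilities.

\begin{theorem}\label{th:needed}
The scale $\sigma=(0;11,13,17,19)$ is not tame. Nevertheless, if every agent has scale $\sigma$ or zero--one utilities, the existence of a discrete CEEI-FRAC assignment can be decided in polynomial time.
\end{theorem}

\begin{proof}
The only coincidence among the subset sums of $\sigma$ is $11+19=13+17=30$, and it violates (T1). Take unit budgets and compute the equilibrium prices and utilities. It suffices to find disjoint acceptable bundles, since together they cost $n$ and so contain all objects.

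An agent with scale $\sigma$ and $T_i\ne30$ has at most one acceptable bundle. Assign and remove these bundles, rejecting if one is missing or two overlap. For the other agents with scale $\sigma$, tight objects have prices in $\{\frac{11}{30},\frac{13}{30},\frac{17}{30},\frac{19}{30}\}$. A zero--one agent needs $T_i$ tight objects, each of price $1/T_i$, and we reject unless $T_i$ is an integer.

None of the four prices is the reciprocal of an integer, so the two groups do not compete for any object. In the first group, each agent has at most two acceptable bundles, and choosing disjoint ones is an instance of \textsc{2-Sat}. The second group is handled by bipartite matching.
\end{proof}

Finally, Aziz's implication from Nash welfare maximization to CEEI-FRAC \cite[Lemma~1]{Aziz} has no converse unless P${}={}$NP. Hardness for the value set $\{0,1,3\}$ is known~\cite{FVZ}. What we need is that it persists for tame scales.

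\begin{theorem}\label{th:nash}
For $\U=\{(0;1,1,3),(0;1,1,1)\}$, the problem \textup{CEEI-FRAC}$(\U)$ is in P, while maximizing Nash welfare over discrete assignments is NP-hard.
\end{theorem}

\begin{proof}
Both scales are tame, so Theorem~\ref{th:easy} gives the first claim.

For the second, take an instance of \textsc{3-Dimensional Matching} prepared as above. The objects are the elements of $A_1\cup A_2$ and one object $o_\tau$ per triple. Agent $\tau$ values her two elements at $1$ and $o_\tau$ at $3$. For each $a\in A_3$, a helper values the three objects $o_\tau$ with $\tau\ni a$ at $1$. All other utilities are zero.

If $\tau$ receives $s$ of her elements and $z\in\{0,1\}$ copies of $o_\tau$, her utility is $s+3z\le2^{s-1}6^{z}$. The inequality is strict when $s$ and $z$ are both positive. A helper with utility $r$ satisfies $r\le6^{r-1}$, with equality only for $r=1$. Multiplying these inequalities bounds the Nash welfare by
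\[
2^{2\nu-3\nu}\,6^{3\nu-\nu}=18^\nu .
\]
Equality requires that every object goes to an agent who values it, that every helper gets one object, and that the $2\nu$ triples who receive $o_\tau$ get no elements. The other $\nu$ triples, one for each element of $A_3$, then cover $A_1\cup A_2$. They form a perfect matching. Conversely, a perfect matching gives an assignment of this form, with Nash welfare $2^\nu3^{2\nu}=18^\nu$.
\end{proof}

\end{document}
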